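# CONSISTENCY AND INCONSISTENCY IN DECONVOLUTION WITH UNKNOWN NOISE VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal with density $g$ is observed with additive Gaussian noise of variance $\sigma^2$. If $\sigma^2$ is known, one estimator is $L^1$-consistent for every $g$ [4]. If $\sigma^2$ is unknown and $g$ has no Gaussian component, the model is identifiable and $\sigma^2$ can be estimated consistently [11]. We show that these facts cannot be combined: in the second model, no estimator of $g$ is consistent. More precisely, a functional of $g$ that is uniformly continuous in $L^1$ has a consistent estimator if and only if it is weakly continuous. The model is not even a countable union of submodels on which $g$ can be estimated. We determine how much smoothness or tail decay restores consistency, and both thresholds turn out to be Gaussian. Finally, for self-decomposable noise of unknown scale, $g$ has a consistent estimator if and only if the noise is ordinary smooth.

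**Mathematics Subject Classification.** 62G05, 62G07, 62G20, 60E07.

*Keywords and phrases:* Deconvolution, universal consistency, Gaussian component, semiparametric mixture model, self-decomposable noise.

## 1. INTRODUCTION

We observe independent copies $Y_1,\dots,Y_n$ of $Y=X+\varepsilon$. The signal $X$ has an unknown density $g$. The noise $\varepsilon$ is independent of $X$ and has the centered Gaussian density $\Phi_\sigma$ of variance $\sigma^2$. If $\sigma$ is known, regularity of $g$ is needed only to obtain a rate, since Devroye [4] built an estimator that is $L^1$-consistent for every density. Rates were given by Fan [7] on the classes
$$\mathcal C_{m,\alpha,\beta}=\{g:\ |g^{(m)}(x)-g^{(m)}(y)|\le \beta|x-y|^\alpha\ \text{ for all }x,y\},\tag{1}$$
and by Pensky and Vidakovic [13] on the classes
$$\mathcal{SS}_{\alpha,\nu,\rho}(A)=\Big\{g:\ \int|g^*(t)|^2(1+t^2)^\alpha e^{2\rho|t|^\nu}dt\le A\Big\},\tag{2}$$
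where $g^*(t)=\int e^{itx}g(x)dx$.

Say that a law has a Gaussian component if it equals $\mu*\Phi_s$ for some law $\mu$ and some $s>0$. For unknown $\sigma$, Matias [11] makes the model identifiable by requiring that $g$ belong to
$$\mathcal G=\{\text{densities without Gaussian component}\}.$$
She constructs a consistent estimator of $\sigma$, given an upper bound on $\sigma$ and a first moment. She also proves that the minimax risk for $g(x_0)$ over regular classes is at least of order $1/\log n$.

In a minimax bound, the unfavourable parameter may change with $n$. This leaves a more basic question open. *If the pair $(\sigma,g)$ is fixed, can $g$ be recovered in the limit?* One would expect so, by plugging an estimator of $\sigma$ into Devroye's estimator with a cautious bandwidth. We prove that the answer is no, for this and for every other method.

The later results on the signal that we know of restrict the model further. Butucea and Matias [2] obtain minimax rates under a lower bound on $|g^*|$. Meister [12] shows that *uniform* consistency is impossible when the variance is unrestricted, but still has a consistent estimator on his class. Schwarz and Van Bellegem [15] estimate the law of $X$ when its support has a gap.

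The variance itself is well understood. The largest Gaussian scale of a law is upper semicontinuous, so the neighbourhood method of Donoho [5] estimates it consistently [6,8], although there is no informative lower confidence bound. Rates under support or Fourier conditions are given in [8,9]. Apart from the lower bounds just mentioned, which all concern uniform guarantees, we know of no earlier negative result for this model.

Denote by $\mathcal P$ the set of laws on $\mathbb R$, with the weak topology, and by $\mathcal D$ the set of densities. The norm $\|\cdot\|_1$ is the $L^1$ norm, or the total variation norm for measures. Fix a nonempty open interval $\mathcal V\subset(0,\infty)$. A parameter $T(g)$, with values in a separable metric space, is called **estimable on** $\mathcal R\subset\mathcal G$ if some estimator converges to it in $\mathbb P_{\sigma,g}$-probability for each $\sigma\in\mathcal V$ and each $g\in\mathcal R$. No rate and no uniformity are required. For the parameter $g$ itself, the metric is that of $L^1$. Our negative results hold however small $\mathcal V$ is, and the positive ones hold for $\mathcal V=(0,\infty)$.

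Section 2 contains the impossibility theorems. Section 3 gives consistent estimators on submodels and locates the boundary between the two situations. Section 4 treats the classes (1) and (2), linear functionals and non-Gaussian noise. All proofs are collected in Section 5.

## 2. LOWER BOUNDS

When $\sigma$ is known, every $L^1$-continuous functional of $g$ has a consistent estimator, by [4]. The first theorem describes what remains when $\sigma$ is unknown.

**Theorem 2.1.** *Let $(E,d)$ be a separable metric space and let $T:\mathcal D\to E$ be uniformly continuous for the $L^1$ distance. Then $T(g)$ is estimable on $\mathcal G$ if and only if $T$ is continuous on $\mathcal D$ for weak convergence. In particular, $g$ is not estimable on $\mathcal G$.*

The mechanism is as follows. A fast oscillation of the signal density hardly changes the law of $Y$, but a consistent estimator must eventually report it. Once it has done so, we move a little variance from the noise to the signal. This erases the oscillation and leaves the law of $Y$ unchanged. A faster oscillation then brings the signal back into $\mathcal G$, and we repeat. At the limiting parameter, the estimator reports infinitely many oscillations that are not there.

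The transfer of variance comes from the lower bounds of [11]. Waiting for an estimator and then changing the law is a classical device, used for instance for ergodic data in [1].

The failure persists for very regular signals. Let $c>0$ and let $w:[0,\infty)\to[0,\infty)$ be locally bounded. Denote by $\mathcal B_{w,c}$ the Banach space of continuous functions such that
$$\|f\|=\|f\|_1+\sup_x e^{cx^2}|f(x)|+\sup_t e^{w(|t|)}|f^*(t)|<\infty.\tag{3}$$
For $w(t)=t^{3/2}$, for example, its elements are entire functions with Gaussian tails.

**Theorem 2.2.** *Assume that $w(t)=o(t^2)$ as $t\to\infty$. Let $c>0$, let $x_0\in\mathbb R$, and let $I$ be a nonempty open interval. Then neither $g(x_0)$ nor the restriction $g|_I\in L^1(I)$ is estimable on $\mathcal G\cap\mathcal B_{w,c}$.*

It follows that no estimator is consistent on this class in any $L^p$ norm, $1\le p\le\infty$.

One might still hope to cover $\mathcal G$ by countably many sets of assumptions, each with its own estimator. This too is impossible.

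**Theorem 2.3.** *Let $(\hat g^{\,i}_n)_{n\ge1}$, $i=1,2,\dots$, be countably many estimators with values in $L^1$. There exist $\sigma\in\mathcal V$ and a continuous $g\in\mathcal G$, with $\frac12\Phi_b\le g\le\frac32\Phi_b$ for some $b>0$, such that*
$$\limsup_{n\to\infty}\ \mathbb P_{\sigma,g}\big(\|\hat g^{\,i}_n-g\|_1\ge 2^{-i-6}\big)\ge\frac12\qquad\text{for every }i.$$

Thus consistency fails even if an oracle, who knows $(\sigma,g)$, selects one estimator from the list for us.

## 3. ESTIMATION OF THE SIGNAL DENSITY

The positive half of Theorem 2.1 rests on the following form of the neighbourhood method [5,6,8]. We claim no novelty for it.

**Proposition 3.1.** *For every nonempty $\mathcal R\subset\mathcal D$, there is an estimator $(\tilde\sigma_n,\tilde g_n)$ with values in $(0,\infty)\times\mathcal R$ such that, for all $\sigma>0$ and $g\in\mathcal R\cap\mathcal G$, almost surely $\tilde\sigma_n\to\sigma$ and $\tilde g_n\to g$ weakly.*

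Convergence in $L^1$ can be obtained under either of the following conditions on a set $\mathcal R\subset\mathcal G$. The first one involves no smoothness.

**Assumption 1.** *The set $\mathcal R$ is contained in a countable union of closed sets $M_m\subset\mathcal P$, and no element of any $M_m$ has a Gaussian component.*

**Assumption 2.** *For each $g\in\mathcal R$ there is $c>0$, depending on $g$, such that $\int|g^*(t)|e^{ct^2}dt<\infty$.*

**Theorem 3.2.** *Under Assumption 1 or Assumption 2, $g$ is estimable on $\mathcal R$.*

These conditions match Theorem 2.2. For locally bounded functions $w,W:[0,\infty)\to[0,\infty)$, let $\mathcal R(w,W)$ be the set of $g\in\mathcal G$ such that
$$|g^*(t)|=O(e^{-w(t)})\quad\text{and}\quad\int_{|y|>x}g(y)dy=O(e^{-W(x)})\qquad(t,x\to+\infty).$$

**Corollary 3.3.** *Suppose that $w(t)/t^2$ has a limit in $[0,\infty]$. Then $g$ is estimable on $\mathcal R(w,W)$ if and only if*
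$$\lim_{t\to\infty}\frac{w(t)}{t^2}>0\qquad\text{or}\qquad\limsup_{x\to\infty}\frac{W(x)}{x^2}=\infty.$$

## 4. EXAMPLES

**Example 4.1.** Consider the classes (1) and (2), intersected with $\mathcal G$. Inside one such class, weak convergence implies pointwise convergence. For (1), this follows by uniform approximation with a kernel of order $m$. For (2), it follows from Fourier inversion and the Cauchy–Schwarz inequality. By Scheffé's lemma and Proposition 3.1, $g$ is estimable when the radius $\beta$ or $A$ is known.

The answer changes when the radius is unknown.

- On $\mathcal G\cap\bigcup_\beta\mathcal C_{m,\alpha,\beta}$, the density $g$ is not estimable, whatever $m$ and $\alpha$ are. Apply Theorem 2.2 with $w(t)=t$.
- On $\mathcal G\cap\bigcup_A\mathcal{SS}_{\alpha,\nu,\rho}(A)$, it is estimable if and only if $\nu\ge2$. For $\nu<2$, take $w(t)=2\rho t^\nu$. For $\nu\ge2$, Assumption 2 holds by the Cauchy–Schwarz inequality.

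So not knowing the radius of a smoothness class can destroy consistency itself.

**Example 4.2.** Each of the following sets is weakly closed and contains no law with a Gaussian component:

- $\{\mu:\ \mu((a,b))=0\}$, for rational $a<b$;
- $\{\mu:\ |\mu^*(t)|\ge \exp(-t^{2-1/m})\text{ for all }t\ge m\}$, for an integer $m\ge1$;
- $\{\mu:\ \int e^{tx}\mu(dx)\le e^{t^2v(t)}\text{ for all }t\ge1\}$, for a given function $v$ vanishing at infinity.

Assumption 1 is stable under countable unions. Hence a single estimator is $L^1$-consistent for all densities that vanish on some interval, all those satisfying a Fourier lower bound as in [2], and all those in the class $\mathcal L_v$ of [11]. This explains why the phenomenon does not appear in these settings.

**Example 4.3.** Let $T(g)=\int\psi g$, with $\psi$ bounded and measurable. Let $\psi^+(x)$ and $\psi^-(x)$ be the limits of the essential supremum and infimum of $\psi$ over shrinking neighbourhoods of $x$. They are respectively upper and lower semicontinuous, and $\psi^-\le\psi\le\psi^+$ almost everywhere.

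If $\psi^+=\psi^-$ almost everywhere, $T$ is weakly continuous by the portmanteau theorem. Otherwise, in each dyadic interval of length $2^{-m}$, spread the mass of $\Phi_1$ uniformly over the set where $\psi$ is within $1/m$ of its essential supremum on that interval. The resulting densities tend weakly to $\Phi_1$, and their images under $T$ tend to $\int\psi^+\Phi_1$. Using infima gives the different limit $\int\psi^-\Phi_1$.

Therefore $\int\psi g$ *is estimable on $\mathcal G$ if and only if $\psi$ agrees almost everywhere with a locally Riemann integrable function.* For instance, the probability that $X$ falls in a given Cantor set of positive measure is not estimable.

We now turn to other noise distributions. Let $\varepsilon=\sigma Z$, where $Z$ has a known nondegenerate law, and let $N_s$ be the law of $sZ$. Assume that $Z$ is *self-decomposable*: for $0<r<s$, there is a law $R_{r,s}$ such that $N_s=N_r*R_{r,s}$. This says that increasing the scale amounts to adding independent noise. Define
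$$S(P)=\sup\{s\ge0:\ P=\mu*N_s\text{ for some }\mu\in\mathcal P\},$$
$$\Theta=\{(\sigma,g)\in(0,\infty)\times\mathcal D:\ S(g*N_\sigma)=\sigma\}.$$
For Gaussian noise, $\Theta=(0,\infty)\times\mathcal G$. "Estimable" now refers to all pairs in $\Theta$ with $\sigma\in\mathcal V$. We call the noise *ordinary smooth* if $|N_1^*(t)|\ge c(1+|t|)^{-\beta}$ for some $c,\beta>0$ and all $t$.

**Theorem 4.4.** *Let $Z$ be nondegenerate and self-decomposable. Then $g$ is estimable if and only if the noise is ordinary smooth. If it is not, an $L^1$-uniformly continuous functional is estimable if and only if it is weakly continuous.*

Laplace and gamma noise fall in the first case. Stable, Student and logistic noise fall in the second. With a known scale, the smoothness of the noise determines the rate of convergence [7]. With an unknown scale, it determines whether a consistent estimator exists.

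## 5. PROOFS

We use the notation $N_s$, $R_{r,s}$, $S$ and $\Theta$, so that Theorem 4.4 can be treated at the same time. In the Gaussian case, $N_s=\Phi_s$ and $R_{r,s}=\Phi_{\sqrt{s^2-r^2}}$.

A nondegenerate self-decomposable law is infinitely divisible and absolutely continuous [14, Prop. 15.5 and Thm. 27.13]. So $N_1^*$ has no zero and vanishes at infinity. In particular, $N_s$ can be cancelled from a convolution identity, and $R_{r,s}\to\delta_0$ weakly as $r\uparrow s$.

Write $h=g*N_\sigma$ for the density of $Y$, $\mathbb P_n$ for the empirical measure and $d_L$ for the Lévy distance. We need four standard facts.

- **(F1)** If $\mu_j\to\mu$ weakly and $p\in\mathcal D$, then $\|(\mu_j-\mu)*p\|_1\to0$. (Use Scheffé's lemma for bounded continuous $p$, then approximate.)
- **(F2)** The sets $\{\mu\in\mathcal P:\|\mu-q\|_1\le\epsilon\}$ are weakly closed.
- **(F3)** The probabilities of an event under $n$-samples from $h$ and $h'$ differ by at most $n\|h-h'\|_1$.
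- **(F4)** Almost surely, $d_L(\mathbb P_n,h)<n^{-1/3}$ for large $n$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

**Lemma 5.1.** *If $\mu_j*N_{s_j}\to P$ in $\mathcal P$, then a subsequence of $(s_j,\mu_j)$ converges to some $(s,\mu)$ with $P=\mu*N_s$. Consequently $S$ is finite and upper semicontinuous.*

*Proof.* If $s_j\to\infty$ along a subsequence, then $|P^*(t)|\le\lim|N_1^*(s_jt)|=0$ for all $t\ne0$, which is impossible. So $(s_j)$ is bounded. Then $(N_{s_j})$ and $(\mu_j*N_{s_j})$ are tight, hence so is $(\mu_j)$, and the first claim follows. Applied to a constant sequence, it shows that $S(P)$ is finite and attained. Applied to $P_j\to P$ with $s_j=S(P_j)$, it gives the semicontinuity. □

**Proof of Proposition 3.1.** Let $(s_l,q_l)_{l\ge1}$ be dense in $(0,\infty)\times\mathcal R$, where $\mathcal R$ carries the $L^1$ distance. Put
$$K_n=\{l:\ d_L(q_l*N_{s_l},\mathbb P_n)<n^{-1/3}\}.$$
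Take $(\tilde\sigma_n,\tilde g_n)=(s_l,q_l)$ for the first $l\in K_n$ such that $s_l>\min(n,\sup_{j\in K_n}s_j)-1/n$. Take $l=1$ if $K_n$ is empty.

Let $(\sigma,g)\in\Theta$ with $g\in\mathcal R$. By (F4) and density, almost surely $\sup_{j\in K_n}s_j\ge\sigma$ for large $n$. Hence $\liminf\tilde\sigma_n\ge\sigma$ and $\tilde g_n*N_{\tilde\sigma_n}\to h$ weakly. By Lemma 5.1, every subsequence has a limit point $(s,\mu)$ with $s\ge\sigma$ and $h=\mu*N_s$. Since $S(h)=\sigma$, we get $s=\sigma$ and $\mu=g$. □

**Proof of Theorem 2.1.** We prove the theorem for any self-decomposable noise such that all the laws $R_{r,s}$, $r<s$, have densities.

If $T$ is weakly continuous, $T(\tilde g_n)$ is consistent by the preceding proof with $\mathcal R=\mathcal D$. For the converse we use the following lemma, which is proved below.

**Lemma 5.2.** *Let $(B,\|\cdot\|)$ be a Banach space of integrable functions with $\|\cdot\|\ge\|\cdot\|_1$. Let $T:B\cap\mathcal D\to E$, $u_0\in\mathcal U\subset B\cap\mathcal D$ and $\eta,\epsilon>0$. Suppose that, for all $u\in\mathcal U$ with $\|u-u_0\|<\eta$ and all $0<\gamma<s$, there exist $r\in(s-\gamma,s)$ and $f\in B\cap\mathcal D$ such that:*

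*(a) $(s,f)\in\Theta$;*

*(b) $f*R_{r,s}\in\mathcal U$, $\ \|f*R_{r,s}-u\|\le\gamma$ and $\|(f-u)*N_s\|_1\le\gamma$;*

*(c) $d(T(f),T(v))\ge\epsilon$ for all $v\in B\cap\mathcal D$ with $\|v-u_0\|\le\eta$.*

*Then no estimator of $T(g)$ is consistent at all $(\sigma,g)\in\Theta$ with $\sigma\in\mathcal V$ and $g\in B$.*

Suppose that $T$ is not weakly continuous. There are $\epsilon>0$ and densities $p_j$, $u_0$ such that $p_j\to u_0$ weakly and $d(T(p_j),T(u_0))\ge3\epsilon$. Choose $\eta>0$ so that $\|v-v'\|_1\le\eta$ implies $d(T(v),T(v'))\le\epsilon$. We apply the lemma with $B=L^1$ and $\mathcal U=\mathcal D$.

Let $u\in\mathcal D$ satisfy $\|u-u_0\|_1<\eta$. For $m\ge1$, partition $\mathbb R$ into intervals $J$ of length $1/m$, and write $u(J)=\int_Ju$. By Scheffé's lemma, $\sum_J|p_j(J)-u_0(J)|\to0$ as $j\to\infty$. We can therefore choose $j=j(m)$ such that
$$\sum_J|p_j(J)-u(J)|<\eta.$$
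Define $\bar f_m$ on $J$ as $p_j\,u(J)/p_j(J)$ if $p_j(J)>0$, and as $u$ otherwise. Then $\|\bar f_m-p_j\|_1$ equals the sum above. Also $\bar f_m(J)=u(J)$ for all $J$, so $\bar f_m\to u$ weakly. Conditioning $\bar f_m$ on a large enough interval gives compactly supported densities $f_m$ such that
$$f_m\to u\ \text{ weakly},\qquad\|f_m-p_{j(m)}\|_1<\eta.$$

Each $f_m$ satisfies (c), by the triangle inequality.

Each $f_m$ satisfies (a). Otherwise $f_m=\mu*R_{s,s'}$ for some $s'>s$. This is impossible, because a nondegenerate infinitely divisible law such as $R_{s,s'}$ has unbounded support [14, Prop. 15.5 and Cor. 24.4].

For (b), use (F1) to fix $r\in(s-\gamma,s)$ with $\|u*R_{r,s}-u\|_1\le\gamma/2$. Since $R_{r,s}$ has a density, (F1) also gives
$$\|(f_m-u)*N_s\|_1\le\|(f_m-u)*R_{r,s}\|_1\longrightarrow0.$$
So (b) holds for large $m$, and Lemma 5.2 applies.

Finally, $T(g)=g$ is not weakly continuous, as the densities $\Phi_1(x)(1+\sin jx)$ show. □

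**Proof of Lemma 5.2.** Suppose that $\hat T_n$ is consistent. Choose $s_0\in\mathcal V$ and $0<\gamma_0<\eta/2$ with $s_0-2\gamma_0\in\mathcal V$.

Given $(u_k,s_k,\gamma_k)$, the hypothesis provides $r$ and $f$. Put
$$f_k=f,\qquad s_{k+1}=r,\qquad u_{k+1}=f_k*R_{s_{k+1},s_k},\qquad h_k=f_k*N_{s_k}=u_{k+1}*N_{s_{k+1}}.$$
By (a) and consistency, there is $n_k>k$ such that
$$\mathbb P_{s_k,f_k}\big(d(\hat T_{n_k},T(f_k))<\epsilon/2\big)\ge1-2^{-k}.\tag{4}$$
Now choose $0<\gamma_{k+1}\le\gamma_k/2$ so small that $2n_k\gamma_{k+1}\le2^{-k}$ and
$$\|P-h_k\|_1\le2\gamma_{k+1}\ \Longrightarrow\ S(P)\le s_k+2^{-k}.\tag{5}$$
This is possible by Lemma 5.1, since $S(h_k)=s_k$. As $\sum_k\gamma_k\le2\gamma_0$, we always have $s_k\in\mathcal V$, $\gamma_k<s_k$ and $\|u_k-u_0\|<\eta$, so the induction continues.

By (b), $u_k$ converges in $B$ to a density $g$ with $\|g-u_0\|\le\eta$. Also $s_k$ decreases to some $\sigma\in\mathcal V$. Thus $h_k\to h=g*N_\sigma$ weakly. Moreover,
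$$\|h_{k+1}-h_k\|_1=\|(f_{k+1}-u_{k+1})*N_{s_{k+1}}\|_1\le\gamma_{k+1},$$
so $\|h-h_k\|_1\le2\gamma_{k+1}$. By (5), $S(h)\le\sigma$, and hence $(\sigma,g)\in\Theta$. Combining (4), (F3) and (c), we obtain
$$\mathbb P_{\sigma,g}\big(d(\hat T_{n_k},T(g))>\epsilon/2\big)\ge1-2^{1-k}.$$
This contradicts consistency at $(\sigma,g)$. □

**Proof of Theorem 2.2.** Write $e_\omega(x)=e^{i\omega x}$. The Fourier transform of $(\Phi_ae_\omega)*\Phi_\delta$ is
$$\exp\big(-a^2(t+\omega)^2/2-\delta^2t^2/2\big).\tag{6}$$
Completing the square, with $b^2=a^2+\delta^2$, we get
$$(\Phi_ae_\omega)*\Phi_\delta=\exp\Big(-\frac{\omega^2a^2\delta^2}{2b^2}\Big)\,\Phi_b\,e_{\omega a^2/b^2}.\tag{7}$$

Suppose that $2ca^2<1$. For the norm (3), we have two limits:
$$\|(\Phi_ae_\omega)*\Phi_\delta-\Phi_ae_\omega\|\to0\quad\text{as }\delta\to0,\text{ for fixed }\omega;\tag{8}$$
$$\|(\Phi_ae_\omega)*\Phi_\delta\|\to0\quad\text{as }|\omega|\to\infty,\text{ for fixed }\delta>0\text{ with }2cb^2<1.\tag{9}$$
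To see this, note that the first term of (3) is bounded by a multiple of the second. In (8), the two weighted differences tend to zero locally uniformly. By (6), (7) and $w(t)=o(t^2)$, they are dominated for small $\delta$ by fixed functions vanishing at infinity. In (9), the second term of the norm tends to zero by (7). The third is the supremum of the product of $e^{w(|t|)-\delta^2t^2/2}$ and $e^{-a^2(t+\omega)^2/2}$. The former is bounded and vanishes at infinity, and the latter is at most one and tends to zero locally uniformly.

We apply Lemma 5.2 with $B=\mathcal B_{w,c}$. Let $\mathcal U$ be the set of densities $\Phi_aQ$, where $2ca^2<1$ and $Q$ is a finite linear combination of functions $e_\omega$. Let $u_0\in\mathcal U$ be a centered Gaussian density.

Take $u=\Phi_aQ\in\mathcal U$ with $\|u-u_0\|<\eta$, where $\eta$ is specified below, and take $0<\gamma<s$. By (8), we can fix $r\in(s-\gamma,s)$ such that $\delta=\sqrt{s^2-r^2}$ satisfies $2c(a^2+\delta^2)<1$ and $\|u*\Phi_\delta-u\|\le\gamma/2$. Define the density
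$$f_\omega(x)=z_\omega^{-1}\,u(x)\,\big(1-\cos\omega(x-x_0)\big),$$
where the normalizing constant $z_\omega$ tends to $1$ as $\omega\to\infty$.

This density is continuous and vanishes at $x_0$. A law with a Gaussian component has a positive continuous density, so $f_\omega\in\mathcal G$, which is (a).

By (7), $f_\omega*\Phi_\delta\in\mathcal U$. By (9),
$$\|(f_\omega-u)*\Phi_s\|_1\le\|(f_\omega-u)*\Phi_\delta\|\longrightarrow0.$$
So (b) holds for large $\omega$.

It remains to check (c). For $T(g)=g(x_0)$, it holds with $\eta=\epsilon=u_0(x_0)/2$. For $T(g)=g|_I$, take $\eta=\epsilon=\frac1{10}\int_Iu_0$. As $\omega\to\infty$,
$$\int_I|f_\omega-u|\longrightarrow\frac2\pi\int_Iu\ \ge\ \frac{18}{\pi}\,\eta\ >\ 3\eta.$$
Since $\|u-v\|_1\le2\eta$ whenever $\|v-u_0\|\le\eta$, condition (c) holds for large $\omega$. □

**Proof of Theorem 2.3.** We can no longer wait for an estimator to report an oscillation, since it may never do so. Instead, we assign oscillations to all the estimators and erase those that get reported. Erasing one also erases all the faster ones, so the assignments have to be scheduled. We do this by a priority argument of the kind used in recursion theory [16].

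*Step 1: notation.* Write $\varphi_v=\Phi_{\sqrt v}$. Choose $\sigma_0\in\mathcal V$ and $0<\delta_1\le\min(1/2,\sigma_0^2/3)$ with $\sqrt{\sigma_0^2-2\delta_1}\in\mathcal V$. Put
$$V=1+\sigma_0^2,\qquad\delta_{k+1}=\frac{\delta_k}{8k},\qquad\omega_k=\sqrt{4k/\delta_k}.$$
Then
$$\sum_k\delta_k\le2\delta_1,\qquad\omega_k^2\sum_{l>k}\delta_l\le1,\qquad\omega_1^2\ge8,\qquad\omega_{k+1}\ge4\omega_k.\tag{10}$$
Let $\Lambda_k(f)=\int f(x)\sin(\omega_kx)dx$, so that $|\Lambda_k(f)|\le\|f\|_1$.

We shall construct levels $1=v_1\le v_2\le\dots\le1+2\delta_1$ and positive integers $i(k)$. *Wave $k$*, whose *owner* is $i(k)$, is the odd function
$$\chi_k(x)=a_k\,\varphi_{v_k}(x)\sin(\omega_kx),\qquad a_k=2^{-i(k)-2}.$$
For $v\ge v_k$, put $\chi_{k,v}=\chi_k*\varphi_{v-v_k}$, with $\varphi_0$ the Dirac mass at zero. By (7),
$$\chi_{k,v}(x)=a_k\lambda_k(v)\,\varphi_v(x)\sin(\omega_kv_kx/v),\qquad\lambda_k(v)=\exp\Big(-\frac{\omega_k^2v_k(v-v_k)}{2v}\Big).$$
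Since $xy/(x+y)\ge\frac12\min(x,y)$ for $x,y>0$, and $v_k\ge\delta_k$, we have
$$v-v_k\ge\delta_k\ \Longrightarrow\ \lambda_k(v)\le e^{-k}.\tag{11}$$
This applies to $v=V$. Hence $h_n=\varphi_V+\sum_{k\le n}\chi_{k,V}$ is a density, and $h_n$ converges to a density $h$ with
$$\|h-h_n\|_1\le e^{-n}.\tag{12}$$

*Step 2: the construction.* A wave is alive when created. It may later die, either by being *fired* or because an older wave is fired. The *score* of an index $i$ is $i$ plus the number of its waves fired so far. At stage $n=1,2,\dots$, the level $v_n$ is known and we perform two operations.

**(A)** Among the indices that own no living wave, let $i(n)$ be the one with the least score, taking the smallest index in case of a tie. Create wave $n$. This determines $h_n$.

**(B)** Call a living wave $k$ *reported* if, for an $n$-sample from $h_n$, the event
$$\{\Lambda_k(\hat g_n^{\,i(k)})\ge a_k/8\}$$
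has probability at least $1/2$. If no wave is reported, put $v_{n+1}=v_n$. Otherwise, fire the reported wave with the smallest number $k$: put $v_{n+1}=v_n+\delta_k$, and declare the waves $k,k+1,\dots,n$ dead.

A wave is fired at most once, so $v_n$ increases to a limit $v\le1+2\delta_1$. Call a wave *permanent* if it never dies. Each index owns at most one permanent wave. Rule (B) and (10) give
$$v-v_k\ge\delta_k\ \text{ if wave $k$ dies},\qquad (v-v_k)\,\omega_k^2\le1\ \text{ if it is permanent}.\tag{13}$$
Indeed, a wave $k$ dies when some wave $l\le k$ is fired, and then the level rises by $\delta_l\ge\delta_k$. If it is permanent, only waves $l>k$ are fired from stage $k$ on.

Note also that $i(n)\le n$. This is because, at stage $n$, some index $j\le n$ has never owned a wave and so has score $j$.

*Step 3: every index $i$ owns either a permanent wave or infinitely many fired waves.* Suppose that the score of $i$ has a finite final value $m$. Let $J\subset\{1,\dots,m\}$ be the set of indices whose score never exceeds $m$. From some stage $n_0$ on, no wave owned by a member of $J$ is fired, and all indices outside $J$ have score greater than $m$. From some stage $n_1\ge n_0$ on, no wave $k<n_0$ is fired.

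Suppose that wave $k$ is fired at a stage $n\ge n_1$. Then $k\ge n_0$ and $i(k)\notin J$. By rule (A), at the start of stage $k$ every member of $J$ owned a living wave, with number less than $k$. These waves are still alive when $k$ is fired, since a firing that killed one of them would have killed $k$. So no member of $J$ owns any of the waves $k,\dots,n$.

Hence no wave owned by a member of $J$ dies from stage $n_1$ on. Rule (A) serves $J$ first, so each member of $J$, and in particular $i$, ends up with a permanent wave.

*Step 4: the parameter.* Put $\sigma=\sqrt{V-v}\in\mathcal V$ and $g=\varphi_v+\sum_k\chi_{k,v}$. By (11) and (13),
$$\sum_ka_k\lambda_k(v)\le\sum_{i\ge1}2^{-i-2}+\frac18\sum_{k\ge1}e^{-k}\le\frac12.$$
So $g$ is a continuous density with $\frac12\varphi_v\le g\le\frac32\varphi_v$, and $g*\Phi_\sigma=h$. Moreover,
$$\Lambda_k(g)=\sum_l\frac{a_l}{2}\Big(e^{-v_l(\omega_k-\omega_l)^2/2}-e^{-v_l(\omega_k+\omega_l)^2/2}\Big)e^{-(v-v_l)\omega_k^2/2}.$$
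All the terms are nonnegative. By (10), $|\omega_k-\omega_l|\ge\frac34\omega_{\max(k,l)}$ for $l\ne k$, so the sum over $l\ne k$ tends to zero as $k\to\infty$. Therefore
$$0.49\,a_k\,e^{-(v-v_k)\omega_k^2/2}\ \le\ \Lambda_k(g)\ \le\ e^{-(v-v_k)\omega_k^2/2}+o(1).\tag{14}$$
We have $|g^*(\omega_k)|\ge\Lambda_k(g)$, $a_k\ge2^{-k-2}$ and $v_k\to v$. The lower bound thus gives $\omega_k^{-2}\log|g^*(\omega_k)|\to0$. This rules out a Gaussian component, so $g\in\mathcal G$.

*Step 5: every estimator fails.* By (12) and (F3), the probabilities used at stage $n$ differ from those under $\mathbb P_{\sigma,g}$ by at most $ne^{-n}$. Fix $i$ and put $a=2^{-i-2}$.

Suppose first that $i$ owns a permanent wave $k$. By (13) and (14), $\Lambda_k(g)\ge a/4$. This wave is never reported, since otherwise it would die. So for all $n\ge k$, we have $\Lambda_k(\hat g_n^{\,i})<a/8$ with $\mathbb P_{\sigma,g}$-probability at least $1/2-ne^{-n}$.

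Otherwise, $i$ owns infinitely many fired waves $k$. By (13) and (14), they satisfy $\Lambda_k(g)\le e^{-2k}+o(1)\le a/16$ for large $k$. At the stage $n\ge k$ where $k$ is fired, $\Lambda_k(\hat g_n^{\,i})\ge a/8$ with $\mathbb P_{\sigma,g}$-probability at least $1/2-ne^{-n}$.

In both cases, for infinitely many $n$, we have $\|\hat g_n^{\,i}-g\|_1\ge a/16=2^{-i-6}$ with probability at least $1/2-ne^{-n}$. □

**Proof of Theorem 3.2.** For Assumption 1 we use a selection lemma, in the spirit of the topological criteria of [3,10]. It is proved below.

**Lemma 5.3.** *Let $\Theta_0\subset\Theta$. Suppose that for each $\epsilon>0$ there are countably many pairs $(F_l,q_l)$, where $F_l\subset\mathcal P$ is a countable union of closed sets and $q_l\in\mathcal D$, with the following property. For every $(\sigma,g)\in\Theta_0$, the law $g*N_\sigma$ belongs to some $F_l$, and $\|g-q_l\|_1\le\epsilon$ for every such $l$. Then some estimator converges to $g$ in $L^1$, almost surely, at every point of $\Theta_0$.*

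Let $q$ range over a countable $L^1$-dense subset of $\mathcal D$. For each $m$, pair $q$ with
$$F_{m,q}=\{\mu*\Phi_s:\ s\ge0,\ \mu\in M_m,\ \|\mu-q\|_1\le\epsilon\}.$$
These sets are closed, by Lemma 5.1 and (F2), and they cover the laws $g*\Phi_\sigma$ with $g\in\mathcal R$. Suppose that $g*\Phi_\sigma=\mu*\Phi_s$ with $\mu\in M_m$. Neither $g$ nor $\mu$ has a Gaussian component, so $s=\sigma$ and $\mu=g$. Hence Lemma 5.3 applies.

Now suppose that Assumption 2 holds. Take $\tilde\sigma_n$ from Proposition 3.1, put $t_n=(\log n)^{1/3}$, and define
$$\check g_n(x)=\frac1{2\pi}\int_{-t_n}^{t_n}e^{-itx}\,\mathbb P_n^*(t)\,e^{\tilde\sigma_n^2t^2/2}dt.$$
Let $c$ be the constant attached to $g$. Almost surely, $|\tilde\sigma_n^2-\sigma^2|\le2c$ for large $n$, and then
$$2\pi\|\check g_n-g\|_\infty\le e^{(\sigma^2/2+c)t_n^2}\int_{-t_n}^{t_n}|\mathbb P_n^*-h^*|+\int|g^*(t)|\,\Big|e^{(\tilde\sigma_n^2-\sigma^2)t^2/2}\mathbb 1_{|t|\le t_n}-1\Big|\,dt.$$
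The first term has expectation at most $2t_nn^{-1/2}e^{(\sigma^2/2+c)t_n^2}$, which tends to zero. The second tends to zero almost surely, by dominated convergence.

Let $\ell_n$ be the largest $\ell\in[0,n]$ with $\int_{-\ell}^{\ell}\check g_n^+\le1$, and put $\hat g_n=\check g_n^+\mathbb 1_{[-\ell_n,\ell_n]}$. Fix $\ell$ with $\int_{-\ell}^\ell g<1$. With probability tending to one we have $\ell_n\ge\ell$, and then, since $\int\hat g_n\le1$,
$$\|\hat g_n-g\|_1\le2\int(g-\hat g_n)^+\le4\ell\,\|\check g_n-g\|_\infty+2\int_{|x|>\ell}g.$$
The last term can be made arbitrarily small, so $\hat g_n$ is consistent. □

**Proof of Lemma 5.3.** After splitting the sets, we may assume that each $F_l$ is closed and nonempty. Take the family associated with $\epsilon=2^{-j}$. Put $\hat g_{n,j}=q_l$, where $l$ is the first index with $d_L(\mathbb P_n,F_l)<n^{-1/3}$, or $l=1$ if there is none. By (F4) and closedness, this index is almost surely, for large $n$, the first one with $h\in F_l$. So $\|\hat g_{n,j}-g\|_1\le2^{-j}$ for large $n$.

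Let $J_n$ be the largest $J\le n$ such that $\|\hat g_{n,j+1}-\hat g_{n,j}\|_1\le2^{1-j}$ for all $1\le j<J$. For each $m$, almost surely for large $n$, we have $J_n\ge m$ and
$$\|\hat g_{n,J_n}-g\|_1\le2^{-m}+\sum_{j\ge m}2^{1-j}=5\cdot2^{-m}.\qquad\square$$

**Proof of Corollary 3.3.** If $\lim w(t)/t^2>0$, Assumption 2 holds.

If $\limsup W(x)/x^2=\infty$, consider
$$M_m=\{\mu:\ \mu(\{|y|>x\})\le me^{-W(x)}\text{ for all }x\ge m\}.$$
These sets are weakly closed and cover $\mathcal R(w,W)$. A law $\mu'*\Phi_s$ with $s>0$ gives mass at least $e^{-x^2/s^2}$ to $(x,\infty)$ for large $x$, so it lies in no $M_m$. Thus Assumption 1 holds.

In the remaining case, $w(t)=o(t^2)$, and $W(x)\le cx^2$ for some $c>0$ and all large $x$. Then $\mathcal R(w,W)$ contains $\mathcal G\cap\mathcal B_{w,c}$, and Theorem 2.2 applies. □

**Proof of Theorem 4.4.** By [14, Cor. 15.11], $N_1$ has a Gaussian variance $\tau^2\ge0$ and a Lévy measure $K(x)|x|^{-1}dx$, where $K\ge0$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Put $\kappa=K(0-)+K(0+)\in[0,\infty]$.

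The law $R_{r,s}$ then has Gaussian variance $\tau^2(s^2-r^2)$ and Lévy measure $[K(x/s)-K(x/r)]\,|x|^{-1}dx$. This measure has total mass $\kappa\log(s/r)$. Indeed, as $y\downarrow0$,
$$\int_y^\infty\frac{K(x/s)-K(x/r)}{x}dx=\int_{y/s}^{y/r}\frac{K(x)}{x}dx\longrightarrow K(0+)\log\frac sr,$$
and similarly on the negative half-line.

*Case 1: $\tau>0$ or $\kappa=\infty$.* An infinitely divisible law has a density if it has a Gaussian part, or if its Lévy measure is infinite and absolutely continuous [14, Thm. 27.7]. So every $R_{r,s}$ has a density, and the proof of Theorem 2.1 applies. Moreover $N_1^*(2t)/N_1^*(t)=R_{1,2}^*(t)\to0$ as $t\to\infty$. Hence $N_1^*(2^j)=o(2^{-j\beta})$ for every $\beta$, and the noise is not ordinary smooth.

*Case 2: $\tau=0$ and $\kappa<\infty$.* There is $b\in\mathbb R$ such that
$$N_s^*(t)=\exp\Big(ibst+\int(e^{itx}-1)K(x/s)\frac{dx}{|x|}\Big).$$
So $R_{r,s}$ is a compound Poisson law of intensity $\kappa\log(s/r)$, shifted by $b(s-r)$. In particular $|R_{1,2}^*|\ge4^{-\kappa}$. Iterating gives $|N_1^*(t)|\ge c(1+|t|)^{-2\kappa}$, so the noise is ordinary smooth. Also,
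$$R_{r,s}(\{b(s-r)\})\ge(r/s)^\kappa.\tag{15}$$

Fix $\epsilon>0$. Let $q$ range over a countable $L^1$-dense subset of $\mathcal D$, and let $0<r<s$ range over the rationals such that
$$2\big(1-(r/s)^\kappa\big)\le\epsilon\qquad\text{and}\qquad\sup_{|y|\le|b|(s-r)}\|q(\cdot-y)-q\|_1\le\epsilon.$$
Pair $q$ with the set
$$F_{q,r,s}=\{\mu*N_r:\ \mu\in\mathcal P,\ \|\mu-q\|_1\le\epsilon\}\cap\{P:\ S(P)<s\}.$$
By Lemma 5.1 and (F2), this is the intersection of a closed set and an open set, hence a countable union of closed sets.

Let $(\sigma,g)\in\Theta$. If $\|q-g\|_1\le\epsilon/2$ and $r<\sigma<s$ are close enough to $\sigma$, then $(q,r,s)$ satisfies the conditions above and $h\in F_{q,r,s}$, by (F1).

Conversely, suppose that $h\in F_{q,r,s}$, with $h=\mu*N_r$. Then $r\le\sigma<s$ and $\mu=g*R_{r,\sigma}$, where $R_{r,r}$ is the Dirac mass at zero. With $y=b(\sigma-r)$, inequality (15) gives
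$$\|g-q\|_1\le\|g(\cdot-y)-\mu\|_1+\|\mu-q\|_1+\|q-q(\cdot-y)\|_1\le3\epsilon.$$
Lemma 5.3 now provides an estimator of $g$ that is consistent on all of $\Theta$. □

## REFERENCES

[1] T.M. Adams and A.B. Nobel, On density estimation from ergodic processes. *Ann. Probab.* **26** (1998) 794-804.

[2] C. Butucea and C. Matias, Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11** (2005) 309-340.

[3] A. Dembo and Y. Peres, A topological criterion for hypothesis testing. *Ann. Statist.* **22** (1994) 106-117.

[4] L. Devroye, Consistent deconvolution in density estimation. *Canad. J. Statist.* **17** (1989) 235-239.

[5] D.L. Donoho, One-sided inference about functionals of a density. *Ann. Statist.* **16** (1988) 1390-1420.

[6] D.L. Donoho and G. Reeves, Achieving Bayes MMSE performance in the sparse signal + Gaussian white noise model when the noise level is unknown. *Proc. IEEE Int. Symp. Inform. Theory* (2013).

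[7] J. Fan, On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** (1991) 1257-1272.

[8] T. Kim and B. Sen, *Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood*. arXiv:2603.27843 (2026).

[9] S. Kotekal, Variance estimation in compound decision theory under boundedness. *Adv. Neural Inf. Process. Syst.* **37** (2024).

[10] L. Le Cam and L. Schwartz, A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* **31** (1960) 140-150.

[11] C. Matias, Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Statist.* **6** (2002) 271-292.

[12] A. Meister, Density estimation with normal measurement error with unknown variance. *Statist. Sinica* **16** (2006) 195-211.

[13] M. Pensky and B. Vidakovic, Adaptive wavelet estimator for nonparametric density deconvolution. *Ann. Statist.* **27** (1999) 2033-2053.

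[14] K. Sato, *Lévy processes and infinitely divisible distributions*. Cambridge University Press, Cambridge (1999).

[15] M. Schwarz and S. Van Bellegem, Consistent density deconvolution under partially known error distribution. *Statist. Probab. Lett.* **80** (2010) 236-241.

[16] R.I. Soare, *Recursively enumerable sets and degrees*. Springer-Verlag, Berlin (1987).
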